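# Measurement Limits of Distributed Iterative Hard Thresholding with Global Lipschitz Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noiseless measurements distributed Iterative Hard Thresholding (IHT) needs to recover every $K$-sparse signal in $\mathbb R^N$. Patterson, Eldar, and Keidar proved that their algorithms for static and time-varying networks converge to a stationary point when the step size is below the inverse Lipschitz constant of the gradient. We show that, with such a step size and for every sensing matrix, recovery from all initial points requires $\Omega(N^{2/3}K^{1/3})$ measurements. If $P$ agents with equally many measurements use the proposed in-network step-size rule, the bound becomes $\Omega(\min\{N,(PN)^{2/3}K^{1/3}\})$. Both bounds are tight up to a factor $\log^{1/3}(eN/K)$. For $K\ge2$, they also hold when the iteration starts at zero and must tolerate arbitrarily small adversarial gradient errors. In contrast, we construct matrices with $O(K^2\log^2N)$ rows for which exact IHT, started at zero with a step size between half the limit and the limit, recovers every $K$-sparse signal. Exact and inexact IHT therefore share a stationarity guarantee but have very different measurement requirements.

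## I. Introduction

In compressed sensing, a $K$-sparse signal $x^*\in\mathbb R^N$ is recovered from $M$ linear measurements $b=Ax^*$. With a suitable matrix and decoder, $M=O(K\log(eN/K))$ suffices. In a sensor network, the rows of $A$ are held by different agents, and both the decoder and its parameters must be computed within the network.

Patterson, Eldar, and Keidar [1] proposed two such decoders: DIHT for static networks and CB-DIHT for time-varying networks. The first reproduces centralized IHT, and the second reproduces it up to square-summable gradient errors. Both use a step size $1/L$, where $L$ exceeds the Lipschitz constant $L_f=2\|A\|^2$. Both converge to an $L$-stationary point, which need not be $x^*$.

The only theorem in [1] that identifies the limit with the signal is for DIHT [1, Thm. 3.4]. It assumes $\|A\|<1$ and a restricted isometry constant $\delta_{3K}<1/\sqrt{32}$. Together these force $M>\|A\|_F^2>0.82N$. In one experiment in [1], a value of $L$ that guarantees convergence leads to a wrong limit, while a smaller value recovers the signal. The authors call for further study of the role of $L$.

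We determine how far the stationarity guarantees of [1] can be strengthened to recovery guarantees when the sensing matrix may be designed freely. For $K\ge2$ and $L_f<L\le 2L_f$, the number of measurements needed to recover all $K$-sparse signals is as follows.

| Setting | Measurements |
|---|---|
| DIHT or CB-DIHT, every initial point | $N^{2/3}K^{1/3}$, up to a factor $O(\log^{1/3}(eN/K))$ |
| Zero initial point, arbitrarily small adversarial errors | $N^{2/3}K^{1/3}$, up to the same factor |
| Zero initial point, exact gradients | $O(K^2\log^2N)$ |

For bounded $K$, the first two entries are $\Theta(N^{2/3})$. The lower bounds assume nothing about the matrix, and they persist if the thresholding operator keeps more than $K$ entries. The in-network rule for choosing $L$ in [1] costs a further factor $P^{2/3}$, until $M$ is proportional to $N$.

### A. Related Work

Blumensath and Davies proved convergence of IHT when $\|A\|<1$ [2]. They also proved recovery from $O(K\log(eN/K))$ measurements with a larger step size, matched to the restricted isometry property [3]. Beck and Eldar [4] introduced $L$-stationarity and showed that coordinate-wise minima are stationary for a constant that depends only on pairs of coordinates. One step of our lower bound adapts their exchange argument.

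The closest work on recovery is by Cartis and Thompson [5]. They gave a necessary condition for a false fixed point and used it to exclude such points for Gaussian matrices when $K$, $M$, and $N$ grow proportionally. Our upper bound in Section IV is a direct application of their method, included to show tightness.

Jain, Tewari, and Kar [6] showed that IHT tolerates a restricted condition number $c$ if it keeps $O(c^2K)$ entries. Liu and Barber [7] and Axiotis and Sviridenko [8] showed that this dependence is necessary. These lower bounds construct a single bad objective, so they do not limit a designer who chooses the matrix. To our knowledge, the polynomial lower bound for all matrices and the separation between exact and inexact IHT are new.

Our proof produces dual certificates of the kind used for basis pursuit [9]. It then applies an averaging argument familiar from Gluskin's estimates of Kolmogorov widths [10], which is related to the Welch bound [11].

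### B. Outline

Section II gives the model. Section III presents the lower bound, and Section IV shows that it is nearly tight. Section V contains the construction for exact gradients. Section VI discusses the step size, and Section VII concludes. Proofs of three lemmas are in the appendices.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for the standard basis vectors. The restriction of $v$ to an index set $S$ is $v_S$, padded with zeros when needed. Logarithms are natural.

Each agent $p=1,\dots,P$ holds a block $A_p$ of rows of a nonzero matrix $A\in\mathbb R^{M\times N}$, together with $b_p=A_px^*$. Its loss is $f_p(x)=\|A_px-b_p\|^2$, and $f=\sum_pf_p$. The gradients have Lipschitz constants $L_{f_p}=2\|A_p\|^2$ and $L_f=2\|A\|^2$.

Let $\mathcal T_s$ keep the $s$ entries of largest magnitude, with ties broken by a fixed order on the indices. Set $B=(2/L)A^{\mathsf T}A$. IHT with gradient errors $\epsilon^{(k)}$ is the iteration

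$$
x^{(k+1)}=\mathcal T_s\Big(x^{(k)}+B(x^*-x^{(k)})-\tfrac1L\epsilon^{(k)}\Big),\tag{1}
$$

where $x^{(0)}$ is $s$-sparse. A run *recovers* $x^*$ if $x^{(k)}\to x^*$. The algorithms in [1] use $s=K$, as do our upper bounds. Our lower bounds allow any $K\le s\le N$.

*Static networks.* DIHT is (1) with $\epsilon^{(k)}=0$.

*Time-varying networks.* We call a network, with its consensus weights, *admissible* if it satisfies Assumptions 2 and 3 of [1]. In iteration $k$, CB-DIHT runs $\lceil(k+\|x^{(k)}\|^2)/2\rceil$ consensus steps. By [1, Props. 4.3 and 4.4] and the bound $\|\nabla f_p(x)\|\le2\|A_p\|\,\|Ax-b\|$, the estimate of the leading agent follows (1) with

$$
\|\epsilon^{(k)}\|\le\Gamma\,\gamma^{(k+\|x^{(k)}\|^2)/2}\,\|Ax^{(k)}-b\|.\tag{2}
$$

Here $\Gamma\ge0$ and $\gamma\in(0,1)$ do not depend on the signal or the initial point. DIHT satisfies (2) with $\Gamma=0$.

*Step sizes.* Our lower bounds are stated in terms of any number $\kappa>0$ such that

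$$
\operatorname{tr}B\le M/\kappa.\tag{3}
$$

Since $B$ has rank at most $M$ and norm $L_f/L$, we can always take $\kappa=L/L_f$.

The in-network rules of [1, App. A] choose $L>\sum_pL_{f_p}$ for DIHT and $L>P\max_pL_{f_p}$ for CB-DIHT. We assume that this value is fixed before the iteration begins. If each agent has $M/P$ rows, then $\|A_p\|_F^2\le(M/P)\|A_p\|^2$. Under either rule, (3) then holds with $\kappa=P$.

*Stationary points.* Let $s=K$. A $K$-sparse vector $x$ is *$L$-stationary* if $g=B(x^*-x)$ vanishes on the support of $x$ and $\|g\|_\infty$ is at most the $K$th largest magnitude in $x$ [4, Lemma 2.2]. We use the following result.

**Theorem 2.1** ([1, Thm. 4.2 and Lemma 4.5]). *Let $s=K$ and $L>L_f$, and let every $K$ columns of $A$ be linearly independent. If $\sum_k\|\epsilon^{(k)}\|^2<\infty$, then (1) converges to an $L$-stationary point. The errors of CB-DIHT on an admissible network satisfy this condition.*

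## III. Lower Bound for Static and Time-Varying Networks

Our main result is the following.

**Theorem 3.1.** *Let $1\le K\le s\le N$ and $L>L_f$, and let $\kappa$ satisfy (3).*

*(a) Suppose that DIHT, or CB-DIHT on some admissible network, recovers every $K$-sparse signal from every $s$-sparse initial point. Then*

$$
M\ \ge\ \min\Big\{\frac N4,\ \Big(\frac{\kappa^2KN^2}{32}\Big)^{1/3}\Big\}.\tag{4}
$$

*(b) Let $K\ge2$. Suppose there is an $\eta>0$ such that (1), started at zero, recovers every $K$-sparse signal of unit norm whenever $\sum_k\|\epsilon^{(k)}\|\le\eta$. Then (4) holds with $K-1$ in place of $K$.*

For example, under the in-network rule with evenly divided rows, part (a) gives $M\ge N/4$ as soon as $P\ge\sqrt{N/(2K)}$.

We first identify an obstruction to recovery. We then show that every matrix with few rows contains it.

### A. Traps

**Definition 1.** An *$\ell$-trap* consists of disjoint sets $T$ and $S$, with $|T|\le\ell$ and $|S|=s$, and a nonzero vector $v$ supported in $T\cup S$, such that either $Bv=0$ or

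$$
(Bv)_S=0\quad\text{and}\quad\|Bv\|_\infty<\min_{i\in S}|v_i|.\tag{5}
$$

Given a trap, $-v_S$ is a fixed point of exact IHT for the signal $v_T$, and it differs from that signal. The next lemma, proved in Appendix A, extends this observation to inexact gradients.

**Lemma 3.2.** *Under the hypothesis of Theorem 3.1(a), there is no $K$-trap. Under the hypothesis of Theorem 3.1(b), there is no $(K-1)$-trap.*

Write $d_j=B_{jj}$. If there are no traps, then the row space of $A$ contains very accurate approximations of all sparse sign vectors.

**Lemma 3.3.** *Let $M<N$ and $\ell\ge1$. Suppose that every $2\times2$ principal submatrix of $B$ has norm less than $1$ and that there is no $\ell$-trap. Then $\ell+s\le M$. Moreover, for every set $T$ of size $\ell$ and every $\sigma\in\{\pm1\}^T$, the row space of $A$ contains a vector $z$ with*

$$
z_T=\sigma,\qquad |z_j|\le2d_j\quad(j\notin T).
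$$

The proof is in Appendix B. It interpolates $\sigma$ on $T$ while forcing zeros on a set $S$, which is chosen to maximize a penalized energy. If the optimal set has fewer than $s$ elements, it yields $z$. If it has $s$ elements, it yields a trap. The penalty depends on the column norms, which lets the argument cover arbitrarily scaled and ill-conditioned matrices.

### B. Counting Measurements

**Proposition 3.4.** *Under the hypotheses of Lemma 3.3, every $J\subseteq\{1,\dots,N\}$ satisfies*

$$
\ell\,(|J|-M)\le4M\sum_{j\in J}d_j^2.\tag{6}
$$

*Proof.* We may assume that $n=|J|>M$, so $n>\ell$. Restrict the row space of $A$ to the coordinates in $J$, and let $Q$ be the orthogonal projection of $\mathbb R^J$ onto the resulting subspace. Then $\operatorname{tr}Q\le M$.

Let $\sigma$ have independent uniform signs on a uniformly random $\ell$-subset of $J$, and zeros elsewhere. Take $z$ from Lemma 3.3. Since $\ell=\langle\sigma,z_J\rangle=\langle Q\sigma,z_J\rangle$, the Cauchy–Schwarz inequality gives

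$$
\ell^2\le\|Q\sigma\|^2\Big(\ell+4\sum_{j\in J}d_j^2\Big).
$$

We have $\mathbb E\,\sigma\sigma^{\mathsf T}=(\ell/n)I$, so $\mathbb E\|Q\sigma\|^2\le\ell M/n$. Taking expectations and rearranging gives (6). ∎

*Proof of Theorem 3.1.* Assume $M\le N/4$. Let $\ell=K$ in part (a) and $\ell=K-1$ in part (b). There is no $\ell$-trap by Lemma 3.2, and $\|B\|<1$, so Proposition 3.4 applies.

Let $J$ consist of the $n=\lceil N/2\rceil$ indices with the smallest $d_j$. For $j\in J$,

$$
d_j\le\frac{\operatorname{tr}B}{N-n+1}\le\frac{2M}{\kappa N}.
$$

Since $n-M\ge n/2$, inequality (6) gives $\ell n/2\le16nM^3/(\kappa N)^2$. Hence $M^3\ge\kappa^2\ell N^2/32$. ∎

## IV. Tightness of the Lower Bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $s=K$, $\kappa>1$, and $M\le N$, and consider either of two cases.*

1. *$M^3\ge C\kappa^2KN^2\log(eN/K)$, and $A$ has independent $\mathcal N(0,1/M)$ entries.*
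2. *$M$ is a power of $4$ with $M^3\ge36\kappa^2K^2N^2$, and the columns of $A$ are $N$ distinct vectors from $\lceil N/M\rceil$ mutually unbiased orthonormal bases of $\mathbb R^M$.*

*Then, for every $L\in(L_f,\kappa L_f]$, iteration (1) recovers every $K$-sparse signal from every $K$-sparse initial point, for every square-summable error sequence. In case 1, this holds with probability at least $1-2(eN/K)^{-K}-e^{-N/2}$ over $A$.*

The theorem covers DIHT, and it covers CB-DIHT on every admissible network. Case 1 matches (4) up to a factor $O(\log^{1/3}(eN/K))$, and case 2 matches it up to a constant when $K$ is bounded. When the required $M$ exceeds $N$, the same proof applies to $A=I$.

Since $L_f\le\sum_pL_{f_p}\le P\max_pL_{f_p}\le PL_f$, the choice $\kappa=2P$ covers both in-network rules when $L$ is at most twice the computed bound. The dependence on $P$ is therefore also tight.

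We use the following form of the stable point argument of [5]. Write $G=A^{\mathsf T}A$ and $\mu=2/L$, so that $B=\mu G$.

**Lemma 4.2.** *Let $x$ be $L$-stationary for a $K$-sparse signal $x^*$. Set*

$$
w=x^*-x,\qquad W=\operatorname{supp}x\cup\operatorname{supp}x^*,\qquad F=\operatorname{supp}x\setminus\operatorname{supp}x^*.
$$

*Suppose that $q$ is supported in $W$, that $q_F=w_F$, and that $\|(Gw)_W-q\|\le\delta\|q\|$ with $\delta<\mu/(1+\mu)$. Then $q=0$.*

*Proof.* We first show that $\mu\|(Gw)_W\|\le\|x_F\|$. If $x$ has fewer than $K$ nonzero entries, stationarity gives $Gw=0$. Otherwise, $\mu(Gw)_W$ is supported in $\operatorname{supp}x^*\setminus\operatorname{supp}x$, which has at most $|F|$ elements. Each of its entries is at most the smallest nonzero entry of $x$ in magnitude, and the inequality follows.

Since $(Gw)_F=0$, we also have $\|x_F\|=\|q_F\|\le\delta\|q\|$. Thus $\mu(1-\delta)\|q\|\le\delta\|q\|$, which forces $q=0$. ∎

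We also need a standard estimate [12, Thm. II.13]. If $Z$ is an $r\times c$ standard Gaussian matrix, then each of the inequalities

$$
\|Z\|\le\sqrt r+\sqrt c+t,\qquad \sigma_{\min}(Z)\ge\sqrt r-\sqrt c-t\quad(r\ge c)\tag{7}
$$

fails with probability at most $e^{-t^2/2}$.

*Proof of Theorem 4.1.* Let $\delta_{2K}=\max_{|W|\le2K}\|G_{WW}-I\|$. It suffices to show that $\delta_{2K}<\mu/(1+\mu)$. Theorem 2.1 then gives convergence to a stationary point, and Lemma 4.2 with $q=w$ identifies that point with $x^*$. Note that $\mu\ge1/(\kappa\|A\|^2)$.

In case 1, (7) gives $\|A\|^2\le9N/M$ with probability at least $1-e^{-N/2}$. Then $\mu/(1+\mu)\ge M/(10\kappa N)$. By [13, Thm. 9.2], we have $\delta_{2K}\le\delta$ with probability at least $1-2(eN/K)^{-K}$ whenever $M\ge C'\delta^{-2}K\log(eN/K)$, where $C'$ is absolute. Take $\delta=M/(20\kappa N)$ and $C=400C'$.

In case 2, Kerdock codes provide $M/2+1$ orthonormal bases of $\mathbb R^M$ in which vectors from different bases have inner product $\pm M^{-1/2}$ [14]. This is enough bases, since $N\le M^{3/2}/6$. We have $\|A\|^2\le\lceil N/M\rceil\le2N/M$. By Gershgorin's theorem,

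$$
\delta_{2K}<\frac{2K}{\sqrt M}\le\frac{M}{3\kappa N}\le\frac{\mu}{1+\mu}.\qquad∎
$$

## V. Exact Gradients and the Zero Initial Point

A matrix with few rows must have traps. We now show that it can be designed so that exact IHT, started at zero, avoids all of them.

**Theorem 5.1.** *For all $N\ge3$, $1\le K\le N$, and $\kappa>1$, there is a matrix $A$ with $N$ columns and $O(\kappa^2K^2\log^2N)$ rows with the following property. For $s=K$ and every $L\in(L_f,\kappa L_f]$, DIHT started at zero recovers every $K$-sparse signal.*

For $\kappa=2$ and fixed $K\ge2$, exact IHT thus needs $O(\log^2N)$ measurements. By Theorem 3.1(b), any positive tolerance for gradient errors raises the requirement to $\Omega(N^{2/3})$. A polynomial gap remains for $2\le K\le N^{2/5-c}$, for any fixed $c>0$.

### A. Construction

Traps arise because a wrong coordinate, once selected, can retain a value that a small gradient step cannot displace. We prevent this with a set $D$ of *placeholder* coordinates whose columns are much longer than the others. Placeholders win every position that is not taken by a correct coordinate. Because their columns are long, their coefficients settle at small values, and a missing correct coordinate can displace them. The signal itself is allowed to have nonzero entries in $D$.

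Let $m=\lceil400K\log N\rceil$. If $N<2m$, we take $A=I$, so assume $N\ge2m$. Let $D=\{1,\dots,m\}$, and let $U$ be its complement. The following lemma is proved in Appendix C.

**Lemma 5.2.** *There is a matrix $H=[H_D\ \ H_U]\in\mathbb R^{m\times N}$, with $H_D$ symmetric and $\|H_D\|\le4\sqrt m$, such that for every set $W$ with $|W|\le2K$ and every $q$ supported in $W$:*

1. *$\|Hq\|\le4\sqrt m\,\|q\|$;*
2. *at least $K$ indices $i\in D\setminus W$ satisfy $|(Hq)_i|\ge\|q\|/2$.*

Set

$$
\alpha=\frac1{32\kappa\sqrt m},\qquad\nu=\frac{\alpha}{8\sqrt{2K}},\qquad M_0=\lceil4\nu^{-2}\log N\rceil.
$$

Let $\Phi$ have $M_0$ rows and unit columns indexed by $U$, with pairwise inner products at most $\nu$ in magnitude. Such a matrix exists: for independent entries $\pm M_0^{-1/2}$, Hoeffding's inequality bounds the failure probability by $2\binom N2e^{-M_0\nu^2/2}<1$.

The matrix $Y=I+\alpha H_D$ has its spectrum in $[7/8,9/8]$. For a small $\zeta>0$, define

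$$
A=\begin{bmatrix}Y^{1/2}&\zeta\alpha Y^{-1/2}H_U\\0&\sqrt\zeta\,\Phi\end{bmatrix}.
$$

It has $m+M_0=O(\kappa^2K^2\log^2N)$ rows. For $w\in\mathbb R^N$, put $q=(w_D,\zeta w_U)$. Direct multiplication gives

$$
(Gw)_D=q_D+\alpha Hq,\qquad(Gw)_U=\Phi^{\mathsf T}\Phi\,q_U+\zeta Rq,\tag{8}
$$

where $R=[\alpha H_U^{\mathsf T}\ \ \ \alpha^2H_U^{\mathsf T}Y^{-1}H_U]$ does not depend on $\zeta$. As $\zeta\to0$, we have $\|G\|\to\|Y\|$. We fix $\zeta$ so that $\|G\|\le2$ and $\zeta\|R\|\le\alpha/8$.

### B. Algorithm Analysis

*Proof of Theorem 5.1.* Let $\Lambda=\operatorname{supp}x^*$. We first show by induction that every iterate is supported in $\Lambda\cup D$. This holds for $x^{(0)}=0$. Suppose that it holds for an iterate $x$. Set $w=x^*-x$ and $W=\Lambda\cup\operatorname{supp}x$, and let $y=x+\mu Gw$ be the vector to be thresholded.

If $w=0$, the iteration stays at $x^*$. Otherwise $q\ne0$. By (8) and Lemma 5.2, at least $K$ indices $i\in D\setminus W$ satisfy

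$$
|y_i|=\mu\alpha|(Hq)_i|\ge\mu\alpha\|q\|/2.
$$

Every $j\in U\setminus\Lambda$ lies outside $W$, so

$$
|y_j|\le\mu\big(\nu\sqrt{2K}+\zeta\|R\|\big)\|q\|\le\mu\alpha\|q\|/4.
$$

No such $j$ survives thresholding, which completes the induction.

Next, let $w$ be any vector supported in a set $W$ of size at most $2K$. By (8), Lemma 5.2, and Gershgorin's theorem,

$$
\|(Gw)_W-q\|\le\Big(4\alpha\sqrt m+2K\nu+\frac\alpha8\Big)\|q\|\le\frac5{32\kappa}\|q\|.\tag{9}
$$

In particular, $Gw=0$ implies $w=0$, so every $2K$ columns of $A$ are independent. By Theorem 2.1, the iterates converge to an $L$-stationary point $x$, which is supported in $\Lambda\cup D$.

Take $w=x^*-x$ for this limit. The set $F=\operatorname{supp}x\setminus\Lambda$ lies in $D$, so $q_F=w_F$. Since $\mu\ge1/(2\kappa)$, we have $\mu/(1+\mu)\ge1/(3\kappa)>5/(32\kappa)$. Lemma 4.2 and (9) give $q=0$, and hence $x=x^*$. ∎

## VI. Discussion of the Step Size

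Proposition 3.4 does not require $L>L_f$. It requires only $L>L_2$, where $L_2$ is twice the largest squared norm of a two-column submatrix of $A$. A trap gives a false fixed point of DIHT for any $L$. Therefore, Theorem 3.1(a) holds for DIHT whenever $L>L_2$, with $\kappa=L/L_f$ possibly below one. In this range, recovery from all initial points with $M<N/4$ requires

$$
\frac L{L_f}\le\frac{\sqrt{32}\,M^{3/2}}{\sqrt K\,N}.
$$

To reach $M=O(K\log N)$, the step must exceed $1/L_f$ by a factor $\Omega(N/(K\log^{3/2}N))$. For very sparse signals, relaxing the condition $L>L_f$ by a constant factor is thus not enough.

Inequality (6) is also informative at moderate dimensions. The unsuccessful experiment in [1] has $N=1024$, $M=256$, $K=32$, and $L=4570$. With these values and $J=\{1,\dots,N\}$, (6) fails whenever the squared column norms of $A$ have root mean square at most $349$. For a standard Gaussian matrix of this size, that quantity is about $256$. Every matrix with such column norms and $L_f<L$ has a false fixed point for some $32$-sparse signal. This statement does not identify the signal, and it does not show that a run from zero reaches that point.

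## VII. Conclusion

With step sizes below the inverse Lipschitz constant, DIHT and CB-DIHT need order $N^{2/3}K^{1/3}$ measurements to recover all $K$-sparse signals from all initial points. This many suffice up to the cube root of a logarithm. Exact IHT started at zero can use far fewer measurements, but for $K\ge2$ it loses this advantage under arbitrarily small gradient errors.

The errors in Theorem 3.1(b) are adversarial, as the inexact model of [1] permits. We do not claim that a consensus schedule produces them, and our lower bound for CB-DIHT itself concerns arbitrary initial points. Theorem 5.1 uses very unequal column norms and gives no convergence rate. We leave open whether its factor $K^2$ can be reduced, and whether the logarithm in Theorem 4.1 is necessary for large $K$.

## Appendix A: Proof of Lemma 3.2

Since $L>L_f$, we have $\|B\|\le1$ and $\|I-B\|\le1$.

*Part (a).* Suppose that $(T,S,v)$ is a $K$-trap. For $t>0$, take the signal $x^*=tv_T$ and the initial point $\bar x=-tv_S$, so that $x^*-\bar x=tv\neq0$.

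If $Bv=0$, then $A\bar x=b$. The errors vanish by (2), and the iteration stays at $\bar x$.

Otherwise, define $\rho>0$ by $3\rho=\min_{i\in S}|v_i|-\|Bv\|_\infty$. Whenever $\|x^{(k)}-\bar x\|\le\rho t$, we have $\|x^{(k)}\|\ge\rho t$ and $\|Ax^{(k)}-b\|\le\|A\|(\|v\|+\rho)t$. By (2), this implies $\|\epsilon^{(k)}\|/L\le\beta_k$, where

$$
\beta_k=\frac{\Gamma\|A\|(\|v\|+\rho)}{L}\;t\,\gamma^{\rho^2t^2/2}\,\gamma^{k/2}.
$$

Fix $t$ so large that $\sum_k\beta_k\le\rho t$. We show by induction that $\|x^{(k)}-\bar x\|\le\sum_{l<k}\beta_l$. The argument of $\mathcal T_s$ in (1) equals

$$
(\bar x+tBv)+\Big[(I-B)(x^{(k)}-\bar x)-\tfrac1L\epsilon^{(k)}\Big].
$$

The first term agrees with $\bar x$ on $S$, and its magnitudes on $S$ exceed those off $S$ by at least $3\rho t$. The second term has norm at most $\sum_{l\le k}\beta_l\le\rho t$. Thresholding therefore selects $S$, and the induction step follows.

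All iterates stay within $\rho t$ of $\bar x$, whereas $\|x^*-\bar x\|\ge3\rho t$. So recovery fails.

*Part (b).* Suppose that $(T,S,v)$ is a $(K-1)$-trap, and pick $c\in S$. Let $y^{(k)}$ be the exact run from zero for the signal $e_c$. By hypothesis, $y^{(k)}\to e_c$. For $t>0$, set

$$
x^*=e_c+tv_T,\qquad\bar x=e_c-tv_S.
$$

Then $x^*$ is $K$-sparse, $\|x^*\|\ge1$, and $x^*-\bar x=tv\ne0$. For all small $t$, the definition of a trap gives $\mathcal T_s(\bar x+tBv)=\bar x$. Thus $\bar x$ is a fixed point of the exact iteration for $x^*$.

Run (1) from zero for $x^*$ with the errors

$$
\epsilon^{(k)}=
\begin{cases}
LtBv_T,&k<k_0,\\
L\big((I-B)(y^{(k_0)}-e_c)+tBv_T+tv_S\big),&k=k_0,\\
0,&k>k_0.
\end{cases}
$$

Substitution shows that $x^{(k)}=y^{(k)}$ for $k\le k_0$ and $x^{(k)}=\bar x$ for $k>k_0$. Moreover,

$$
\sum_k\|\epsilon^{(k)}\|\le L\big(\|y^{(k_0)}-e_c\|+(k_0+2)t\|v\|\big).
$$

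This is at most $\eta$ if we first choose $k_0$ large and then $t$ small. Dividing the signal, the iterates, and the errors by $\|x^*\|$ gives a failed run for a signal of unit norm, a contradiction. ∎

## Appendix B: Proof of Lemma 3.3

Let $a_1,\dots,a_N$ be the columns of $\sqrt{2/L}\,A$, so that $B_{ij}=\langle a_i,a_j\rangle$. The hypothesis on submatrices gives $d_j<1$ and $\|a_i\pm a_j\|^2<2$ for $i\ne j$.

A nonzero null vector of $A$ with at most $\ell+s$ nonzero entries would give an $\ell$-trap. Since $M<N$, the matrix has a nonzero null vector, so $\ell+s<N$. It follows that every $\ell+s$ columns are independent, and hence $\ell+s\le M$.

Fix $T$ and $\sigma$. For each set $S$ disjoint from $T$ with $|S|\le s$, let $h_S$ be the unique vector in $\operatorname{span}\{a_j:j\in T\cup S\}$ such that

$$
\langle a_j,h_S\rangle=\sigma_j\quad(j\in T),\qquad\langle a_j,h_S\rangle=0\quad(j\in S).
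$$

Suppose that $|S'|<s$ and $j\notin T\cup S'$. Let $\tilde a_j\ne0$ be the component of $a_j$ orthogonal to the columns indexed by $T\cup S'$. Checking the defining equations gives

$$
h_{S'\cup\{j\}}=h_{S'}-\frac{\langle a_j,h_{S'}\rangle}{\|\tilde a_j\|^2}\,\tilde a_j,\qquad
\|h_{S'\cup\{j\}}\|^2=\|h_{S'}\|^2+\frac{\langle a_j,h_{S'}\rangle^2}{\|\tilde a_j\|^2}.\tag{10}
$$

Define the penalties $\omega_j=\min\{4d_j,1\}$. Among the sets disjoint from $T$ with at most $s$ elements, choose $S$ to maximize

$$
\Psi(S)=\|h_S\|^2-\sum_{i\in S}\omega_i.
$$

Set $z_j=\langle a_j,h_S\rangle$ for all $j$. Then $z$ lies in the row space of $A$, with $z_T=\sigma$ and $z_S=0$.

*Case 1: $|S|<s$.* For $j\notin T\cup S$, the inequality $\Psi(S\cup\{j\})\le\Psi(S)$ and (10) give

$$
z_j^2\le\omega_j\|\tilde a_j\|^2\le4d_j^2.
$$

So $z$ is the required vector.

*Case 2: $|S|=s$.* Write $h_S=\sum_{j\in T\cup S}v_ja_j$, so that $z=Bv$ and $v\ne0$. We show that $|v_i|>\|z\|_\infty$ for every $i\in S$. Then (5) holds, which contradicts the absence of traps.

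Fix $i\in S$, let $S'=S\setminus\{i\}$, and take orthogonal components with respect to $T\cup S'$. Comparing the coefficients of $a_i$ in (10) gives

$$
h_S=h_{S'}+v_i\tilde a_i,\qquad\|h_S\|^2=\|h_{S'}\|^2+v_i^2\|\tilde a_i\|^2.
$$

Since $\Psi(S)\ge\Psi(S')$, we have $v_i^2d_i\ge v_i^2\|\tilde a_i\|^2\ge\omega_i$. Therefore

$$
v_i^2\ge\min\{4,1/d_i\}>1.\tag{11}
$$

This shows that $|v_i|>|z_j|$ for $j\in T\cup S$.

Now let $j\notin T\cup S$. The inequality $\Psi(S)\ge\Psi(S'\cup\{j\})$ and (10) give

$$
\langle a_j,h_{S'}\rangle^2\le\|\tilde a_j\|^2\big(v_i^2\|\tilde a_i\|^2+\omega_j-\omega_i\big).
$$

Since $z_j=\langle a_j,h_{S'}\rangle+v_i\langle\tilde a_i,\tilde a_j\rangle$, it follows that

$$
|z_j|\le|v_i|\,|\langle\tilde a_i,\tilde a_j\rangle|+\|\tilde a_j\|\sqrt{v_i^2\|\tilde a_i\|^2+\omega_j-\omega_i}.\tag{12}
$$

If $\omega_j\le\omega_i$, then (12) yields

$$
\frac{|z_j|}{|v_i|}\le|\langle\tilde a_i,\tilde a_j\rangle|+\|\tilde a_i\|\|\tilde a_j\|\le\tfrac12\max_\pm\|\tilde a_i\pm\tilde a_j\|^2\le\tfrac12\max_\pm\|a_i\pm a_j\|^2<1.
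$$

If $\omega_j>\omega_i$, then $\omega_i=4d_i<1$, and (11) gives $v_i^2\ge4$. The expression under the square root in (12) is at most

$$
v_i^2d_i+(1-4d_i)\le v_i^2d_i+(1-4d_i)\frac{v_i^2}4=\frac{v_i^2}4.
$$

Also $\|\tilde a_j\|<1$ and $|\langle\tilde a_i,\tilde a_j\rangle|\le\sqrt{d_id_j}<1/2$. So (12) again gives $|z_j|<|v_i|$.

Case 2 is therefore impossible, and the lemma follows. ∎

## Appendix C: Proof of Lemma 5.2

Let $Z\in\mathbb R^{m\times m}$ and $H_U$ be independent standard Gaussian matrices, and set $H_D=(Z+Z^{\mathsf T})/\sqrt2$. If $I\subseteq D$ is disjoint from $W$, then the submatrix $H_{I,W}$ has independent standard Gaussian entries.

Apply (7) with $t=4\sqrt{K\log N}$. We have $e^{-t^2/2}=N^{-8K}$, $t\le\sqrt m/5$, and $\sqrt K\le\sqrt m/20$. With probability at least $1-(1+2N^{2K}+N^{3K})N^{-8K}>0$, the following hold for all sets $W$ of size $2K$:

- $\|Z\|\le2.2\sqrt m$, and hence $\|H_D\|\le3.2\sqrt m$;
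- $\|H_{D,W}\|\le1.3\sqrt m$ if $W\subseteq U$;
- $\sigma_{\min}(H_{D\setminus W,W})\ge\sqrt{m-2K}-\sqrt{2K}-t\ge\sqrt{m/2}$;
- $\|H_{I,W}\|\le\sqrt K+\sqrt{2K}+t\le\sqrt m/2$ for every $I\subseteq D\setminus W$ of size $K$.

Fix such a matrix $H$. For $2K$-sparse $q$, the first two bounds give

$$
\|Hq\|\le\sqrt m\,(3.2\|q_D\|+1.3\|q_U\|)\le4\sqrt m\,\|q\|,
$$

which is the first claim.

For the second claim, enlarge $W$ to size $2K$. Let $I$ index the $K$ largest magnitudes of $Hq$ within $D\setminus W$. By the last two bounds, the remaining entries in $D\setminus W$ have squared norm at least $(m/2-m/4)\|q\|^2$. There are at most $m$ of them, so one has magnitude at least $\|q\|/2$. Every entry indexed by $I$ is at least as large. ∎
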